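\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newenvironment{example}[1]{\par\medskip\noindent\textit{Example (#1).} }{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\DNN}{\mathcal{DNN}}
\newcommand{\SPN}{\mathcal{SPN}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\hz}{\hat{\boldsymbol{z}}}
\newcommand{\tz}{\tilde{\boldsymbol{z}}}
\newcommand{\Js}{J_{\mathrm{SDP}}}
\newcommand{\Jf}{J_{\mathrm{full}}}

\begin{document}

\title{Bayesian Persuasion with Quadratic Costs: When the Semidefinite Relaxation Is Exact for Every Prior}
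\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian persuasion in which the receiver forms the minimum mean-square-error estimate of a state and the sender has a quadratic cost. For $n$ states, Sayin and Ba\c{s}ar showed that the sender's problem is a completely positive program, and that its doubly nonnegative semidefinite relaxation is exact if $n\le4$. We determine all costs for which this relaxation is exact for every prior, with any number of states. They are those whose reduced weight matrix has at most one positive eigenvalue or is positive semidefinite. Every other weight matrix fails on a prior with five states. With at most one positive eigenvalue, the completely positive program reduces to a least-squares problem in $n$ variables with difference constraints, whose multipliers give an optimal strategy. The resulting formula for the optimal cost extends to every prior with a finite second moment. As a by-product, every copositive matrix with at most two positive eigenvalues is the sum of a positive semidefinite and a nonnegative matrix. For $n$ states and $\kappa$ positive eigenvalues, we give an exact second-order cone program with at most $n^{\kappa+1}$ cone constraints. We show that the problem is NP-hard when $\kappa$ is unrestricted and that, under the exponential time hypothesis, the exponent of the running time must grow linearly in $\kappa$.
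\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent who controls what another agent observes can influence her decisions, even when she knows how her observations are produced. Kamenica and Gentzkow \cite{KG} formalized this as Bayesian persuasion: a sender commits to a signaling rule, and a receiver acts on the resulting posterior belief. They expressed the sender's optimal cost through a convex envelope over beliefs. In estimation, control, and privacy, the receiver usually acts on the posterior mean and the costs are quadratic. The sender then minimizes $\E\{\hz'V\hz\}$, where $\hz$ is the receiver's estimate and $V$ is a symmetric weight matrix. He would like to conceal the directions in which $V$ is positive and to disclose those in which it is negative.

For Gaussian priors, Tamura \cite{Tamura} has shown that a linear signal is optimal. Rayo and Segal \cite{RS} have studied finitely many states in the plane with a product payoff. They have shown that it is generically optimal to pool states in pairs, and have written a convex program for the pooling probabilities. For general priors, duality and the geometry of optimal signals have been developed in \cite{DK,MS,KX,KS}.

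Our starting point is the work of Sayin and Ba\c{s}ar \cite{SB}. They have proved that, for any prior on $n$ states, the sender's problem is equivalent to a linear program over the cone of completely positive $n\times n$ matrices. Optimization over that cone is hard in general, so they have also considered the semidefinite program (SDP) over the larger cone of doubly nonnegative matrices. This relaxation is exact for $n\le4$, where the two cones coincide \cite{MM,Diananda}. In their experiments it was also exact for nine states, which their theory does not explain, and for an instance with $100$ states they could only bracket the optimal cost. They have listed the hardness of the problem, and computational tools adapted to it, as open directions.

Exactness of doubly nonnegative relaxations has also been studied for the minimization of a quadratic form over the simplex. The known classes include convex objectives, concave objectives, and objectives associated with perfect graphs \cite{GY}, matrices with ordered off-diagonal entries \cite{BDDK}, and certain random instances \cite{Chen}. We know of no earlier result that gives exactness for all priors under an indefinite weight matrix, even for planar states.

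In this paper we find all weight matrices for which the relaxation is exact regardless of the prior. Let $\kappa$ be the number of positive eigenvalues of $V$. Our contributions are the following.
\begin{itemize}
\item If $\kappa\le1$, the relaxation is exact for any number of states in any dimension. Both programs of \cite{SB} then reduce to a least-squares problem with one variable per state, and an optimal strategy is obtained without a completely positive factorization (Theorem~\ref{thm:main}). This covers every numerical scenario in \cite{SB}.
\item Apart from the case $V\succeq0$, the condition $\kappa\le1$ is also necessary. Each remaining $V$ has a five-state prior with a strict gap (Theorem~\ref{thm:iff}).
\item For $\kappa\le1$, the equivalence holds for all priors with a finite second moment, with no quantization error (Theorem~\ref{thm:general}).
\item For finite priors, the problem can be solved to any accuracy in polynomial time for each fixed $\kappa$. It is NP-hard in general, and under the exponential time hypothesis the degree of the polynomial must be linear in $\kappa$ (Propositions~\ref{prop:socp} and~\ref{prop:hard}).
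\end{itemize}
Theorem~\ref{thm:main} also yields an error bound for the relaxation under every $V$, and a decomposition theorem for copositive matrices with at most two positive eigenvalues.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:others} relates them to other formulations. Section~\ref{sec:examples} revisits the examples of \cite{SB}, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\emph{Notation.} Random variables are bold, a prime denotes transposition, $\one$ is the all-ones vector, and $e_i$ is the $i$th unit vector. The cone $\CP^n$ consists of the finite sums of matrices $bb'$ with $b\in\R^n_+$. The cone $\DNN^n$ consists of the positive semidefinite matrices with nonnegative entries. Its dual is the closed cone $\SPN^n$ of sums of a positive semidefinite matrix and a symmetric nonnegative matrix \cite{BSM}. A symmetric matrix $S$ is copositive if $x'Sx\ge0$ for all $x\ge0$, and strictly copositive if the inequality is strict whenever $x\ne0$.

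\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{SB}. The state $\bz$ takes the values $z_1,\dots,z_n\in\R^m$ with positive probabilities $p=(p_1,\dots,p_n)'$. The sender commits to a stochastic kernel $\pi$ that generates a signal $\bs$ from $\bz$. The receiver knows $\pi$ and minimizes her mean square error, so her estimate is $\hz=\E\{\bz\mid\bs\}$. The sender's cost is
\[
\E\{\bz'Q_{zz}\bz+\bz'Q_{z\hat z}\hz+\hz'Q_{\hat zz}\bz+\hz'Q_{\hat z\hat z}\hz\}.
\]
Since $\E\{\bz\hz'\}=\E\{\hz\hz'\}$, this differs by a constant from $\E\{\hz'V\hz\}$, where the \emph{reduced weight matrix} $V$ is the symmetric part of $Q_{z\hat z}+Q_{\hat zz}+Q_{\hat z\hat z}$. We write
\[
\varphi(z):=z'Vz,\qquad J^*:=\inf_\pi\E\{\varphi(\hz)\},\qquad \Jf:=\E\{\varphi(\bz)\},
\]
so that $\Jf$ is the cost of full disclosure. Throughout, $\kappa$ is the number of positive eigenvalues of $V$, counted with multiplicity.

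\begin{example}{Deception}
Let $z=(x,y)$ with $x$ and $y$ of equal dimension. A sender who wants $x$ to be perceived as $y$ has the loss $\|y-\hat x\|^2$. Then $\varphi(z)=\|x-y\|^2-\|y\|^2$, and $\kappa$ is the dimension of $x$.
\end{example}

\begin{example}{Privacy}
A sender who wants to convey $x$ and protect $y$ has the loss $\|x-\hat x\|^2-\|y-\hat y\|^2$. Then $\varphi(z)=\|y\|^2-\|x\|^2$. A scalar secret $y$ gives $\kappa=1$, whatever the dimension of $x$.
\end{example}

Let $\bq\in\R^n$ be the receiver's posterior belief, and put $\Xi_\pi:=\E\{\bq\bq'\}$. With $Z:=[z_1\ \cdots\ z_n]$ and $\bar V:=Z'VZ$, the cost of $\pi$ is $\tr(\Xi_\pi\bar V)$. By \cite[Proposition~1 and Corollary~1]{SB},
\begin{equation}\label{eq:P}\tag{P}
J^*=\min\{\tr(\Xi\bar V):\ \Xi\in\CP^n,\ \Xi\one=p\},
\end{equation}
and the minimum is attained by a strategy with finitely many signals. The relaxation of \cite[Proposition~3]{SB} is
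\begin{equation}\label{eq:SDP}\tag{SDP}
\Js:=\min\{\tr(\Xi\bar V):\ \Xi\in\DNN^n,\ \Xi\one=p\}.
\end{equation}
We always have $\Js\le J^*$, with equality if $n\le4$.

\section{Main Result}\label{sec:main}

We first express the sender's objective through pairs of states, and observe that for $\kappa\le1$ the pairs worth pooling form a partial order. This leads to a least-squares problem that solves \eqref{eq:P} and \eqref{eq:SDP} together. We then characterize the weight matrices for which the relaxation is always exact. The last two subsections treat general priors and larger values of $\kappa$.

\subsection{The Saving from Pooling States}

Put $\varphi_{ij}:=\varphi(z_i-z_j)$. Since $2z_i'Vz_j=\varphi(z_i)+\varphi(z_j)-\varphi_{ij}$, every symmetric $\Xi$ with $\Xi\one=p$ satisfies
\begin{equation}\label{eq:saving}
\tr(\Xi\bar V)=\Jf-\sum_{i<j}\Xi_{ij}\varphi_{ij}.
\end{equation}
We call the last sum the \emph{saving} of $\Xi$. Only the pairs with $\varphi_{ij}>0$ can contribute positively to it.

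Suppose that $\kappa\le1$. By the spectral theorem,
\begin{equation}\label{eq:form}
\varphi(z)=t(z)^2-\|Bz\|^2
\end{equation}
for a linear functional $t$ and a matrix $B$. We write $z\prec w$ if $t(w-z)>\|B(w-z)\|$, and in that case we set $d(z,w):=\sqrt{\varphi(w-z)}$. Thus $\varphi(w-z)>0$ exactly when $z\prec w$ or $w\prec z$. Moreover,
\begin{equation}\label{eq:reverse}
z\prec w\prec u\quad\Longrightarrow\quad z\prec u\ \text{ and }\ d(z,u)\ge d(z,w)+d(w,u).
\end{equation}
To see this, note that $t(w-z)$ is the Euclidean norm of the vector $(d(z,w),B(w-z))$, and similarly for $t(u-w)$. The Euclidean triangle inequality then gives $t(u-z)^2\ge(d(z,w)+d(w,u))^2+\|B(u-z)\|^2$, with $t(u-z)>0$. Property \eqref{eq:reverse} is the classical reverse triangle inequality of Minkowski space.

\subsection{An Equivalent Least-Squares Problem}

Write $i\prec j$ for $z_i\prec z_j$, and $d_{ij}$ for $d(z_i,z_j)$. Consider
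\begin{equation}\label{eq:LS}\tag{LS}
\min_{\tau\in\R^n}\ \sum_{i=1}^np_i\tau_i^2\qquad\text{s.t.}\quad\tau_j-\tau_i\ge d_{ij}\ \text{ whenever } i\prec j.
\end{equation}
The choice $\tau_i=t(z_i)$ is feasible and the objective is positive definite, so there is a unique solution $\tau^*$. Let $\mathcal T$ be the set of pairs $(i,j)$ with $i\prec j$ and $\tau_j^*-\tau_i^*=d_{ij}$. We select Lagrange multipliers for these constraints through the network flow problem
\begin{equation}\label{eq:flow}
\min_{f\in\R_+^{\mathcal T}}\ \sum_{(i,j)\in\mathcal T}f_{ij}\qquad\text{s.t.}\quad
\sum_{i:(i,j)\in\mathcal T}f_{ij}-\sum_{k:(j,k)\in\mathcal T}f_{jk}=p_j\tau_j^*\quad\text{for all } j.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $V$ has at most one positive eigenvalue. Then, for every $n$ and every prior on $n$ states,
\begin{equation}\label{eq:main}
J^*=\Js=\Jf-\sum_{i=1}^np_i(\tau_i^*)^2 .
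\end{equation}
Problem \eqref{eq:flow} has a basic optimal solution $f$, and $f_{ij}>0$ implies $\tau_i^*<0<\tau_j^*$. An optimal strategy discloses every state with $\tau^*_i=0$ and has one signal $s_{ij}$ for each pair with $f_{ij}>0$. This signal is sent only in the states $z_i$ and $z_j$, with probabilities
\begin{equation}\label{eq:strategy}
\pi^*(s_{ij}\mid z_i)=\frac{f_{ij}}{p_i|\tau_i^*|},\qquad \pi^*(s_{ij}\mid z_j)=\frac{f_{ij}}{p_j\tau_j^*}.
\end{equation}
The strategy uses at most $n$ signals.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:main}.
\end{pf}

Problem \eqref{eq:LS} is a weighted isotonic regression with prescribed margins. It has $n$ variables and at most $n(n-1)/2$ linear constraints, and it involves no matrix cone.

\subsection{Exactness of the Semidefinite Relaxation}

The next theorem shows that no other indefinite weight matrix has an exact relaxation for all priors. For each of them, the bound $n\le4$ of \cite{SB} is the best possible.

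\begin{theorem}\label{thm:iff}
For a symmetric $m\times m$ matrix $V$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Js=J^*$ for every finitely supported prior on $\R^m$;
\item[(b)] $\Js=J^*$ for every prior on $\R^m$ with five states;
\item[(c)] $V$ has at most one positive eigenvalue, or $V\succeq0$.
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:iff}.
\end{pf}

In particular, the relaxation is always exact for $m\le2$, and it can fail for $m=3$. When it fails, the largest eigenvalue does not enter the following bound on the error.

\begin{corollary}\label{cor:stable}
Let $V$ be any symmetric matrix, and consider a finitely supported prior with covariance $\Sigma$. If $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $\Sigma^{1/2}V\Sigma^{1/2}$, then
\[
0\le J^*-\Js\le\sum_{i=2}^m\max\{\lambda_i,0\}.
\]
\end{corollary}
\begin{pf}
By \eqref{eq:saving}, translating the states does not change $J^*-\Js$. We may therefore center them, restrict to their span, and choose coordinates in which $\Sigma=I$. The nonzero eigenvalues of $V$ are now the nonzero $\lambda_i$. Write $V=V_1+W$, where $V_1$ has at most one positive eigenvalue, $W\succeq0$, and $\tr W=\sum_{i\ge2}\max\{\lambda_i,0\}$. Every feasible $\Xi$ of \eqref{eq:SDP} satisfies $0\le\tr(\Xi Z'WZ)\le\tr W$, where the upper bound follows from \eqref{eq:saving} applied to $W$. Theorem~\ref{thm:main} gives
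\[
J^*(V)\le J^*(V_1)+\tr W=\Js(V_1)+\tr W\le\Js(V)+\tr W,
\]
as required.
\end{pf}

Diananda \cite{Diananda} proved that copositive matrices of order $n\le4$ belong to $\SPN^n$. The dual form of Theorem~\ref{thm:main} replaces the restriction on the order by one on the spectrum.

\begin{corollary}\label{cor:spn}
Every copositive matrix with at most two positive eigenvalues is the sum of a positive semidefinite matrix and a symmetric nonnegative matrix.
\end{corollary}
\begin{pf}
See Appendix~\ref{app:spn}.
\end{pf}

The case of one positive eigenvalue was known; see \cite{Jargal}. The number two cannot be raised, because the $5\times5$ Horn matrix is copositive, lies outside $\SPN^5$ \cite{BSM}, and has three positive eigenvalues.

\subsection{Exact Equivalence for General State Spaces}

Now let $\bz$ have any distribution on $\R^m$ with $\E\|\bz\|^2<\infty$, and allow signals in any standard Borel space. We define $\Js$ as the infimum of $\E\{\bz'V\tz\}$ over the exchangeable pairs $(\bz,\tz)$ such that $\E\{h(\bz)h(\tz)\}\ge0$ for every square-integrable $h$. For a finite prior this is \eqref{eq:SDP}, with $\Xi$ the joint law of the pair.

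For $\kappa\le1$, call a Borel function $\tau:\R^m\to\R$ \emph{admissible} if there is a Borel set $D$ of prior probability one such that
\begin{equation}\label{eq:steep}
\tau(w)-\tau(z)\ge d(z,w)\quad\text{for all } z,w\in D\text{ with } z\prec w .
\end{equation}
This is the steepness condition of Lorentzian geometry; see, e.g., \cite{Minguzzi}.

\begin{theorem}\label{thm:general}
Suppose that $V$ has at most one positive eigenvalue and that $\E\|\bz\|^2<\infty$. Then
\[
J^*=\Js=\Jf-\min_{\tau\ \mathrm{admissible}}\E\{\tau(\bz)^2\},
\]
and the minimizer exists and is almost surely unique. Furthermore, take any nested sequence of finite partitions that generates the Borel sets of $\R^m$. If the strategy of Theorem~\ref{thm:main} is applied to the conditional mean of the cell that contains $\bz$, the resulting costs converge to $J^*$.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:general}.
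\end{pf}

\subsection{Weight Matrices with Several Positive Eigenvalues}

We return to finite priors. For $\kappa\ge2$ the relaxation may fail, but there is still an exact convex program whose size is polynomial in $n$ for fixed $\kappa$. It extends the pairwise program of Rayo and Segal \cite{RS}. The reduction to faces of the simplex on which the objective is strictly convex is familiar from quadratic programming \cite{ST}.

Let $\mathcal F$ be the family of nonempty sets $I\subseteq\{1,\dots,n\}$ such that $h'\bar Vh>0$ for every nonzero $h$ supported in $I$ with $\one'h=0$. Since $\bar V$ has at most $\kappa$ positive eigenvalues, each such set has at most $\kappa+1$ elements. Hence $|\mathcal F|\le n^{\kappa+1}$.

\begin{proposition}\label{prop:socp}
For every $V$ and every finite prior,
\begin{equation}\label{eq:socp}
J^*=\min\Big\{\sum_{I\in\mathcal F}\frac{x_I'\bar Vx_I}{\one'x_I}:\ x_I\in\R^n_+\text{ is supported in } I,\ \sum_{I\in\mathcal F}x_I=p\Big\},
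\end{equation}
with the convention $0/0=0$. This is a second-order cone program. For rational data, it can be solved within an additive error $\delta$ in time polynomial in $n^{\kappa+1}$, the input length, and $\log(1/\delta)$.
\end{proposition}
\begin{pf}
Fix $i\in I\in\mathcal F$ and write $x_I=\mu e_i+h$ with $\mu=\one'x_I$. The term indexed by $I$ equals $\mu\bar V_{ii}+2e_i'\bar Vh+h'\bar Vh/\mu$. By the definition of $\mathcal F$, it is convex, positively homogeneous, and representable by one second-order cone constraint. Every feasible point defines the strategy $\pi(I\mid z_j)=(x_I)_j/p_j$, whose cost is the objective value.

Conversely, take an optimal strategy with finitely many signals. If the support of a posterior $q$ is not in $\mathcal F$, there is a nonzero $h$ supported in it with $\one'h=0$ and $h'\bar Vh\le0$. The cost is concave along the line $q+\R h$. Splitting $q$ into the two endpoints of the part of this line in the simplex does not raise the cost, and both endpoints have smaller supports. After finitely many splits, all supports are in $\mathcal F$. By convexity, merging the signals that have the same support does not raise the cost either. This proves \eqref{eq:socp}.

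The objective is convex and Lipschitz on a product of simplices, so the running time follows from the ellipsoid method \cite{GLS}.
\end{pf}

The linear dependence of the exponent on $\kappa$ is necessary under the exponential time hypothesis (ETH). This hypothesis states that, for some $c_0>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c_0\nu})$ \cite{IPZ}.

\begin{proposition}\label{prop:hard}
For finite priors and rational data, deciding whether $J^*<0$ is NP-hard. Under ETH there is a constant $c>0$ such that, for every sufficiently large $\kappa$, no algorithm decides this in time $O(\ell^{c\kappa})$ on all instances with at most $\kappa$ positive eigenvalues, where $\ell$ is the input length.
\end{proposition}
\begin{pf}
See Appendix~\ref{app:hard}.
\end{pf}

\section{Relation to Other Problem Formulations}\label{sec:others}

We compare \eqref{eq:LS} with pairwise pooling, with the dual formulations in the literature, and with the Gaussian bound.

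\subsection{A Convex Program Based on Pairwise Pooling}

That pairs suffice when $\kappa\le1$ is the observation of \cite{RS}, carried to higher dimensions as in Proposition~\ref{prop:socp}. It does not by itself imply that \eqref{eq:SDP} is exact. For example, take the equally likely states $e_1,\dots,e_5$ and $V=-A/2$, where $A$ is the adjacency matrix of the five-cycle. By the Motzkin--Straus theorem \cite{MoS}, pooling adjacent pairs is optimal and saves $1/4$. Yet the matrix $((1-2b)I+bA)/5$ with $b=(5-\sqrt5)/10$ is feasible for \eqref{eq:SDP} and saves $b>1/4$. What Theorem~\ref{thm:main} adds is a single vector $\tau^*$ that describes the pools and also bounds the saving of every doubly nonnegative matrix.

\subsection{Dual Formulations}

The duals in \cite{SB,DK} assign a price to each state, and those in \cite{KX,KS} optimize over maximal monotone sets. In the copositive dual of \cite{SB}, one maximizes $p'y$ subject to the copositivity of $\bar V-(y\one'+\one y')/2$. For $\kappa\le1$, Theorem~\ref{thm:main} gives the optimal prices $y_i=\varphi(z_i)-(\tau_i^*)^2$, together with the certificate
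\[
\bar V-\tfrac12(y\one'+\one y')=\tau^*(\tau^*)'+N,\qquad N_{ij}=\tfrac12\big[(\tau_i^*-\tau_j^*)^2-\varphi_{ij}\big]\ge0 .
\]
The semidefinite part of this certificate has rank at most one.

There is a similar consequence for the problem studied in \cite{GY,BDDK,Chen}. Let $\lambda$ be the minimum of $q'Aq$ over the simplex, and suppose that the restriction of this form to $\one^\perp$ has at most one positive eigenvalue. Then $A-\lambda\one\one'$ is copositive and has at most two positive eigenvalues. By Corollary~\ref{cor:spn}, the doubly nonnegative relaxation of this minimization is exact.

\subsection{A Bound Based on the Covariance of the Prior}

The relaxation of \cite{Tamura} uses only the fact that the covariance of $\hz$ lies between $0$ and that of $\bz$. Suppose that $\kappa=1$ and that $\bz$ is centered with identity covariance. That relaxation then has the value $\Jf-\lambda_1$, where $\lambda_1$ is the positive eigenvalue of $V$. The functional $t$ given by the spectral decomposition in \eqref{eq:form} is admissible, and $\E\{t(\bz)^2\}=\lambda_1$. Thus the bound of \cite{Tamura} corresponds to a linear choice of $\tau$ in Theorem~\ref{thm:general}, and allowing nonlinear $\tau$ closes its gap.

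\section{Illustrative Examples}\label{sec:examples}

We first revisit the deception scenarios of \cite[Section~V]{SB}. There $z=(x,y)\in\R^2$ and $\varphi(z)=(x-y)^2-y^2$, so $\kappa=1$, and we take $t(z)=x-y$.

\emph{Scenario II.} The states $(-1,1)$, $(1,1)$, $(-1,-1)$, $(1,-1)$ have probabilities $0.1$, $0.4$, $0.2$, $0.3$, and $\Jf=0.6$. With the states in this order, \eqref{eq:LS} has the three constraints $\tau_2-\tau_1\ge2$, $\tau_4-\tau_3\ge2$, and $\tau_4-\tau_1\ge2\sqrt3$. Its solution and the optimal cost are
\[
\tau^*=\tfrac13\big(2-5\sqrt3,\ 0,\ \sqrt3-4,\ 2+\sqrt3\big)',\qquad J^*=\frac{4\sqrt3-14}{15}\approx-0.4715 .
\]
The second state is disclosed, and the fourth is pooled partly with the first and partly with the third. The value agrees with the numerical one in \cite{SB}.

\emph{Scenario III.} The nine states, their probabilities, and $\tau^*$ are given in Table~\ref{tab:III}. Here $\Jf=0.3$. The optimal strategy pools eight pairs:
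\begin{itemize}
\item $(1,-1)$ with each of $(-1,1)$, $(-1,0)$, $(-1,-1)$, and $(0,0)$;
\item $(1,0)$ with each of $(-1,1)$ and $(0,1)$;
\item $(1,1)$ with $(0,1)$, and $(0,-1)$ with $(-1,-1)$.
\end{itemize}
These pairs form a spanning tree, so their tight constraints and the equation $p'\tau^*=0$ determine $\tau^*$. We obtain $J^*=\Js\approx0.3-0.7283=-0.4283$. This explains the coincidence of the two values observed in \cite{SB}.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{The solution of \eqref{eq:LS} in Scenario III, with prior probabilities in parentheses}\label{tab:III}
\centering
\begin{tabular}{c|c|c|c}
 & $x=-1$ & $x=0$ & $x=1$\\ \hline
$y=1$ & $-1.971\ (0.05)$ & $-0.875\ (0.05)$ & $0.125\ (0.10)$\\
$y=0$ & $-1.335\ (0.05)$ & $-0.239\ (0.15)$ & $0.857\ (0.10)$\\
$y=-1$ & $-0.507\ (0.20)$ & $\phantom{-}0.493\ (0.20)$ & $1.493\ (0.10)$
\end{tabular}
\end{table}

\emph{Scenario IV.} For this instance with $100$ states, \cite{SB} reports the lower bound $\Js\approx-0.2365$ and a strategy of cost $-0.2213$. By Theorem~\ref{thm:main}, the lower bound is the optimal cost.

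\emph{A continuous prior.} Let $\varphi(x,y)=xy$ and $t(x,y)=(x+y)/2$, so that $z\prec w$ when both coordinates increase. Suppose that $\boldsymbol x$ and $\boldsymbol y$ are positive and square-integrable, and that $\boldsymbol r=\sqrt{\boldsymbol x\boldsymbol y}$ is independent of $\boldsymbol x/\boldsymbol y$. A jointly lognormal pair with equal log-variances has these properties. By \eqref{eq:reverse} applied to $0\prec z\prec w$, the function $\sqrt{xy}-\E\boldsymbol r$ satisfies \eqref{eq:steep} on the positive quadrant. Theorem~\ref{thm:general} gives $J^*\ge\E\boldsymbol r^2-\operatorname{Var}\boldsymbol r=(\E\boldsymbol r)^2$. Disclosing the ratio $\boldsymbol x/\boldsymbol y$ has exactly this cost, so it is optimal.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the semidefinite relaxation of quadratic persuasion is exact for all priors precisely when the reduced weight matrix has at most one positive eigenvalue or is positive semidefinite. In the first case, the sender's problem is a least-squares problem over a partial order, for finite priors and for general square-integrable ones. For finite priors and other weight matrices, the number of positive eigenvalues governs the exponent of the running time, with a lower bound that is conditional on ETH.

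Two questions remain open. One is the largest possible relative gap of the relaxation for a given $\kappa\ge2$. The other is whether \eqref{eq:LS} has a counterpart when the signal passes through a noisy channel or the state evolves over time.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $\tau$ for $\tau^*$ and put $\sigma:=\sum_ip_i\tau_i^2$.

\begin{claim}\label{cl:weak}
Every feasible $\Xi$ of \eqref{eq:SDP} has saving at most $\sigma$.
\end{claim}
\begin{pf}
We have $\varphi_{ij}\le(\tau_i-\tau_j)^2$ for all $i,j$. This is trivial if $\varphi_{ij}\le0$. Otherwise $i\prec j$ or $j\prec i$, and it follows from the constraint in \eqref{eq:LS}. Using in turn that $\Xi$ is nonnegative, that $\Xi\one=p$, and that $\Xi\succeq0$, we get
\[
\sum_{i<j}\Xi_{ij}\varphi_{ij}\le\sum_{i<j}\Xi_{ij}(\tau_i-\tau_j)^2=\sigma-\tau'\Xi\tau\le\sigma ,
\]
which is the claim.
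\end{pf}

\begin{claim}\label{cl:flow}
Problem \eqref{eq:flow} has a basic optimal solution. In every optimal solution, no state has both positive inflow and positive outflow.
\end{claim}
\begin{pf}
The constraints of \eqref{eq:LS} are linear, so the Karush--Kuhn--Tucker conditions hold at $\tau$. If the multipliers are written as $2f_{ij}$, these conditions say that $f$ is feasible for \eqref{eq:flow}. Thus \eqref{eq:flow} is a feasible linear program in standard form with a nonnegative objective, and it has a basic optimal solution.

Let $f$ be optimal, and suppose that $f_{ij}>0$ and $f_{jk}>0$. By \eqref{eq:reverse}, we have $i\prec k$ and
\[
\tau_k-\tau_i=d_{ij}+d_{jk}\le d_{ik}\le\tau_k-\tau_i .
\]
Hence $(i,k)\in\mathcal T$. Subtract $\epsilon=\min\{f_{ij},f_{jk}\}$ from $f_{ij}$ and from $f_{jk}$, and add it to $f_{ik}$. This preserves feasibility and lowers the objective by $\epsilon$, a contradiction.
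\end{pf}

Let $f$ be a basic optimal solution. By Claim~\ref{cl:flow} and the balance equations, there are three kinds of states. A state with $\tau_i<0$ has no inflow and has outflow $p_i|\tau_i|$. A state with $\tau_j>0$ has no outflow and has inflow $p_j\tau_j$. A state with $\tau_i=0$ carries no flow. Therefore $f_{ij}>0$ implies $\tau_i<0<\tau_j$, and the probabilities \eqref{eq:strategy} sum to one in every state that is not disclosed. So $\pi^*$ is a valid strategy.

\begin{claim}\label{cl:attain}
The saving of $\Xi_{\pi^*}$ equals $\sigma$.
\end{claim}
\begin{pf}
The signal $s_{ij}$ occurs together with $z_i$ with probability $a=f_{ij}/|\tau_i|$, and together with $z_j$ with probability $b=f_{ij}/\tau_j$. No other signal is sent in both states. Hence
\[
(\Xi_{\pi^*})_{ij}=\frac{ab}{a+b}=\frac{f_{ij}}{\tau_j-\tau_i}=\frac{f_{ij}}{d_{ij}} .
\]
The off-diagonal entries for pairs that carry no flow are zero. Since $\varphi_{ij}=d_{ij}^2$ on $\mathcal T$, the saving is
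\[
\sum_{(i,j)\in\mathcal T}f_{ij}d_{ij}=\sum_{(i,j)\in\mathcal T}f_{ij}(\tau_j-\tau_i)=\sum_j\tau_j\,(p_j\tau_j)=\sigma,
\]
where the second equality uses the balance equations.
\end{pf}

By \eqref{eq:saving} and Claims~\ref{cl:weak} and~\ref{cl:attain}, we have $\Jf-\sigma\le\Js\le J^*\le\Jf-\sigma$. This proves \eqref{eq:main} and the optimality of $\pi^*$.

Finally, since $f$ is basic, the columns $e_j-e_i$ with $f_{ij}>0$ are linearly independent. They are supported on the states with $\tau_i\ne0$, so there are no more pooling signals than such states. Together with the disclosed states, this gives at most $n$ signals.

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Clearly (a) implies (b). Suppose that (c) holds. If $\kappa\le1$, then (a) follows from Theorem~\ref{thm:main}. If $V\succeq0$, note that every feasible $\Xi$ of \eqref{eq:SDP} satisfies $\Xi-pp'=(I-p\one')\Xi(I-\one p')\succeq0$. Hence $\Js\ge p'\bar Vp$, which is the cost of sending no information, and (a) follows again.

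It remains to show that (b) fails when $V$ has at least two positive eigenvalues and at least one negative eigenvalue. In that case, $\R^m$ has a three-dimensional subspace with coordinates in which $\varphi(a,b,c)=a^2+b^2-c^2$. In these coordinates, take
\[
z_1=(-4,0,0),\quad z_2=(0,0,2),\quad z_3=(4,0,0),\quad z_4=(1,12,7),\quad z_5=(-4,15,13).
\]
Direct computation gives
\begin{gather*}
\varphi_{12}=\varphi_{23}=12,\qquad\varphi_{13}=64,\qquad\varphi_{14}=\varphi_{24}=\varphi_{25}=\varphi_{35}=120,\\
\varphi_{34}=104,\qquad\varphi_{15}=56,\qquad\varphi_{45}=-2.
\end{gather*}
Define two beliefs and the prior by
\[
q^a=\tfrac1{20}(1,1,0,18,0)',\qquad q^b=\tfrac1{20}(0,1,1,0,18)',\qquad p=\tfrac12(q^a+q^b).
\]

\begin{claim}\label{cl:five}
The strategy that induces the posteriors $q^a$ and $q^b$ with equal probabilities is optimal.
\end{claim}
\begin{pf}
Consider the following points of the Euclidean plane:
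\[
u_1=(-\sqrt3,0),\quad u_2=(\sqrt3,0),\quad u_3=(7,3),\quad u_4=(0,\sqrt{117}),\quad o=\tfrac1{20}(u_1+u_2+18u_4).
\]
Their squared distances satisfy
\begin{gather*}
\|u_1-u_2\|^2=12,\qquad\|u_1-u_4\|^2=\|u_2-u_4\|^2=120,\qquad\|u_1-u_3\|^2=61+14\sqrt3>64,\\
\|u_2-u_3\|^2=61-14\sqrt3>12,\qquad\|u_3-u_4\|^2=175-6\sqrt{117}>104 .
\end{gather*}
Also $\|u_1-o\|=\|u_2-o\|$, and $\|u_3-o\|^2-\|u_1-o\|^2=55-5.4\sqrt{117}<0$. Define $\psi\in\R^5$ by
\[
\psi_1=\psi_2=\psi_3=\|u_1-o\|^2,\qquad\psi_4=\psi_5=\|u_4-o\|^2 .
\]
We show that every belief $q$ satisfies
\begin{equation}\label{eq:price}
g(q):=\sum_{i<j}q_iq_j\varphi_{ij}\le\psi'q .
\end{equation}
On the simplex, $g(q)=\sum_iq_i\varphi(z_i)-\varphi(Zq)$. Since $\varphi_{45}<0$, the function $g(q)-\psi'q$ is convex in the direction $e_4-e_5$. It therefore suffices to prove \eqref{eq:price} when $q_5=0$ or $q_4=0$.

If $q_5=0$, assign the points $u_1,u_2,u_3,u_4$ to the states $1,2,3,4$, in this order. Otherwise $q_4=0$, and we assign them to the states $3,2,1,5$. Let $v_i$ be the point assigned to state $i$. In both cases, the values above give $\varphi_{ij}\le\|v_i-v_j\|^2$ and $\|v_i-o\|^2\le\psi_i$. Hence
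\[
g(q)\le\sum_{i<j}q_iq_j\|v_i-v_j\|^2=\sum_iq_i\|v_i-o\|^2-\Big\|\sum_iq_iv_i-o\Big\|^2\le\psi'q,
\]
which proves \eqref{eq:price}. For $q^a$ and $q^b$, only $u_1,u_2,u_4$ carry weight and their mean is $o$, so equality holds throughout.

The saving of any strategy is $\E\{g(\bq)\}\le\psi'p$, and the stated strategy attains this bound.
\end{pf}

By Claim~\ref{cl:five}, the matrix $\Xi^*=\frac12\big(q^a(q^a)'+q^b(q^b)'\big)$ solves \eqref{eq:P}. It has $\Xi^*_{12}=\Xi^*_{23}=1/800$. Let $h=(1,-2,1,0,0)'$ and
\[
\Xi=\Xi^*+\tfrac1{1600}hh' .
\]
This matrix is positive semidefinite, and $\Xi\one=p$ because $h'\one=0$. The only negative entries of $hh'$ equal $-2$ and lie in the positions $(1,2)$, $(2,3)$ and their transposes. Thus $\Xi$ is nonnegative, and it is feasible for \eqref{eq:SDP}. Since $Zh=(0,0,-4)$,
\[
\Js\le J^*+\frac{\varphi(Zh)}{1600}=J^*-\frac1{100}.
\]
So (b) fails, and the proof is complete.

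\section{Proof of Corollary~\ref{cor:spn}}\label{app:spn}

We use the following fact twice. If $S$ is symmetric and $x'Sx>0$, then
\[
S_x:=S-\frac{Sxx'S}{x'Sx}
\]
has one positive eigenvalue fewer than $S$. Indeed, $\R^n=\R x\oplus(Sx)^\perp$ is an orthogonal decomposition for both forms. They agree on the second summand, and $S_xx=0$.

Let $S$ be a copositive $n\times n$ matrix with at most two positive eigenvalues.

\emph{Part i) Strictly copositive matrices.} Suppose that $S$ is strictly copositive. Let $x$ minimize $x'Sx$ over the simplex, and let $\lambda>0$ be the minimum. The first-order condition gives $c:=Sx\ge\lambda\one$. The matrix $V:=S_x=S-cc'/\lambda$ has at most one positive eigenvalue. Take the states $z_i=e_i/c_i$. Then $Z$ is a positive diagonal matrix, and
\[
\bar V=ZSZ-\one\one'/\lambda .
\]
By copositivity, every belief $q$ has $q'\bar Vq\ge-1/\lambda$. Hence $J^*\ge-1/\lambda$ for every prior.

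Let $\Xi\in\DNN^n$ have positive row sums that add up to one. Theorem~\ref{thm:main}, for the prior $p=\Xi\one$, gives $\tr(\Xi\bar V)\ge-1/\lambda$, that is, $\tr(\Xi ZSZ)\ge0$. By scaling and continuity, this holds for all $\Xi\in\DNN^n$. Therefore $ZSZ\in\SPN^n$, and so $S\in\SPN^n$.

\emph{Part ii) The general case.} We use induction on $n$, the case $n=1$ being trivial. If $S_{ii}=0$ for some $i$, copositivity forces the $i$th row to be nonnegative. We then apply the induction hypothesis to the principal submatrix without index $i$, and put the $i$th row and column into the nonnegative summand. So assume that the diagonal of $S$ is positive.

Suppose first that the kernel of $S$ contains no nonzero nonnegative vector. Let $S=S_+-S_-$ be the decomposition into positive and negative spectral parts, and let $\epsilon>0$. If $y\ge0$ and $y'(S+\epsilon S_+)y\le0$, then $y'Sy=y'S_+y=0$. This gives $y'S_-y=0$, hence $Sy=0$ and $y=0$. So $S+\epsilon S_+$ is strictly copositive, and it has as many positive eigenvalues as $S$. By Part~i) and the closedness of $\SPN^n$, we get $S\in\SPN^n$.

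Suppose now that $Su=0$ for some $u\ge0$ with $u_i>0$. For $y\ge0$ and $\theta=-e_i'Sy/S_{ii}$, we have
\[
y'S_{e_i}y=(y+\theta e_i)'S(y+\theta e_i).
\]
Adding a large multiple of $u$ to $y+\theta e_i$ makes this vector nonnegative without changing the value of the form. Thus $S_{e_i}$ is copositive, and it has at most one positive eigenvalue. For $\epsilon>0$, the matrix $S_{e_i}+\epsilon\one\one'$ is strictly copositive with at most two positive eigenvalues. Part~i) and closedness give $S_{e_i}\in\SPN^n$. Since $S-S_{e_i}\succeq0$, we conclude that $S\in\SPN^n$.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\emph{Part i) Lower bound.} Given a strategy, let $\tz$ be a conditionally independent copy of $\bz$ given $\bs$. The pair $(\bz,\tz)$ is exchangeable, and
\[
\E\{\bz'V\tz\}=\E\{\varphi(\hz)\},\qquad\E\{h(\bz)h(\tz)\}=\E\big\{\E\{h(\bz)\mid\bs\}^2\big\}\ge0 .
\]
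Hence $J^*\ge\Js$.

Now take any pair allowed in the definition of $\Js$, and any square-integrable admissible $\tau$. Both members of the pair lie in $D$ almost surely, so $\varphi(\bz-\tz)\le(\tau(\bz)-\tau(\tz))^2$ almost surely. Therefore
\[
\Jf-\E\{\bz'V\tz\}=\tfrac12\E\{\varphi(\bz-\tz)\}\le\E\{\tau(\bz)^2\}-\E\{\tau(\bz)\tau(\tz)\}\le\E\{\tau(\bz)^2\}.
\]
We have shown that
\begin{equation}\label{eq:weakgeneral}
\Jf-J^*\le\Jf-\Js\le\E\{\tau(\bz)^2\}\quad\text{for every admissible }\tau .
\end{equation}
The choice $\tau=t$ shows that $J^*$ and $\Js$ are finite.

\emph{Part ii) Construction of a minimizer.} Let $c_k(z)$ be the conditional mean of $\bz$ on the cell of the $k$th partition that contains $z$. We discard the countably many cells of probability zero. By martingale convergence, $c_k(\bz)\to\bz$ almost surely and in $L^2$.

Let $\tau_k$ solve \eqref{eq:LS} for the finitely supported law of $c_k(\bz)$, and put $T_k=\tau_k\circ c_k$. Apply the strategy of Theorem~\ref{thm:main} to $c_k(\bz)$. Its signal is conditionally independent of $\bz$ given the cell, so $\E\{\bz\mid\bs\}=\E\{c_k(\bz)\mid\bs\}$. Its cost in the original problem is thus
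\[
J_k=\E\{\varphi(c_k(\bz))\}-\E\{T_k(\bz)^2\}\ge J^* .
\]
Since $\E\{\varphi(c_k(\bz))\}\to\Jf$, it follows that
\begin{equation}\label{eq:limsup}
\limsup_{k}\E\{T_k(\bz)^2\}\le\Jf-J^* .
\end{equation}

Choose a subsequence along which these second moments tend to their lower limit and $T_k$ converges weakly in $L^2$ of the prior to a Borel function $T$. Then
\begin{equation}\label{eq:liminf}
\E\{T(\bz)^2\}\le\liminf_k\E\{T_k(\bz)^2\}.
\end{equation}
By Mazur's lemma, there are finite convex combinations $\bar T_l$ of the functions $T_k$, $k\ge l$, that converge to $T$ in $L^2$. After passing to a subsequence, there is a Borel set $D$ of probability one on which both $\bar T_l(z)\to T(z)$ and $c_k(z)\to z$.

Let $z,w\in D$ with $z\prec w$. The relation $\prec$ is defined by a strict inequality, so $c_k(z)\prec c_k(w)$ for all large $k$. For these $k$,
\[
T_k(w)-T_k(z)\ge d(c_k(z),c_k(w)),
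\]
and the right side tends to $d(z,w)$. Taking convex combinations and limits gives $T(w)-T(z)\ge d(z,w)$. Thus $T$ is admissible.

Combining \eqref{eq:weakgeneral} for $\tau=T$ with \eqref{eq:limsup} and \eqref{eq:liminf}, we obtain
\[
\Jf-J^*=\Jf-\Js=\E\{T(\bz)^2\}=\lim_k\E\{T_k(\bz)^2\}.
\]
So $T$ is a minimizer, and $J_k\to J^*$. The average of two admissible functions is admissible, so uniqueness follows from the strict convexity of the squared $L^2$ norm.

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We reduce from \textsc{Partition}, which asks whether some choice of signs makes $M$ given positive integers sum to zero. This problem is NP-complete \cite{GJ}. By the sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT, ETH implies that, for some $c_1>0$, it cannot be decided in time $O(2^{c_1M})$, even for integers of $O(M)$ bits. Encoding such a problem as a copositivity test goes back to Murty and Kabadi \cite{MK}, and the grouping below follows P\u{a}tra\c{s}cu and Williams \cite{PW}.

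\emph{Part i) The weight matrix.} Fix $k\le M$. Split the integers into $k$ nonempty groups of size at most $\lceil M/k\rceil$, and list all signed sums of each group. Concatenate the $k$ lists into a vector $a\in\mathbb Z^N$, where $N\le k2^{\lceil M/k\rceil}$, and let $U=\max_i|a_i|\ge1$. A \emph{selection} is a vector in $\{0,1\}^N$ with exactly one nonzero entry in each list. The instance has a solution exactly when $a'w=0$ for some selection $w$.

For $w\in\R^N$, let $w_g$ be its part in list $g$, and put $\mu_g=\one'w_g$ and $\mu=\sum_g\mu_g$. With $\beta=1/(10k^2U^2)$, define $V$ through
\[
\varphi(w)=\frac{(a'w)^2}{kU^2}+2\sum_{g=1}^k\Big(\mu_g-\frac\mu k\Big)^2+(1-\beta)\frac{\mu^2}k-\|w\|^2 .
\]
This form is negative definite on the common kernel of the $k+1$ functionals $a'w,\mu_1,\dots,\mu_k$. Hence $V$ has at most $k+1$ positive eigenvalues. The matrix $V+I$ is positive semidefinite with diagonal entries at most $4$, so $|V_{ij}|\le4$ for all $i,j$. A selection with $a'w=0$ has $\varphi(w)=-\beta k$.

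\begin{claim}\label{cl:cop}
If the instance has no solution, then $V$ is copositive.
\end{claim}
\begin{pf}
Let $w\ge0$ be nonzero, and scale it so that $\mu=k$. Let $w^\circ$ be a selection that picks a largest entry of each $w_g$, and let $r_g$ be the sum of the other entries of $w_g$. Then
\[
\mu_g^2-\|w_g\|^2\ge\mu_g^2-\mu_g(\mu_g-r_g)\ge r_g^2 .
\]
Also $\delta_g:=\|w_g-w_g^\circ\|_1\le2r_g+|\mu_g-1|$, so $\delta_g^2\le5\big(r_g^2+(\mu_g-1)^2\big)$. Since $\sum_g\mu_g^2=k+\sum_g(\mu_g-1)^2$, we have
\begin{align*}
\varphi(w)+\beta k&=\frac{(a'w)^2}{kU^2}+\sum_g\big[(\mu_g-1)^2+\mu_g^2-\|w_g\|^2\big]
\ge\frac{(a'w)^2}{kU^2}+\frac15\sum_g\delta_g^2\\
&\ge\frac{(a'w)^2+(a'(w^\circ-w))^2}{5kU^2}\ge\frac{(a'w^\circ)^2}{10kU^2}.
\end{align*}
The second inequality uses $(a'(w^\circ-w))^2\le U^2\big(\sum_g\delta_g\big)^2\le kU^2\sum_g\delta_g^2$. Now $a'w^\circ$ is a nonzero integer and $\beta k=1/(10kU^2)$. Hence $\varphi(w)\ge0$.
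\end{pf}

\emph{Part ii) The prior.} Let $\eta=\beta/(5N)$. The states are $e_1,\dots,e_N$, each with probability $\eta/N$, and the origin, with probability $1-\eta$. All posterior means are nonnegative vectors. If the instance has no solution, Claim~\ref{cl:cop} therefore gives $J^*\ge0$.

Suppose instead that a selection $w$ solves the instance. Let the sender announce whether the state is one of the $k$ selected unit vectors. The positive answer has probability $k\eta/N$ and posterior mean $w/k$, so it contributes $-\beta\eta/N$ to the cost. After the negative answer, the posterior mean has $\ell_1$ norm at most $\eta$, so this answer contributes at most $4\eta^2$. Thus
\[
J^*\le-\beta\eta/N+4\eta^2=-\eta^2<0 .
\]

\emph{Part iii) Running times.} For $k=M$ the reduction takes polynomial time, which proves NP-hardness. Now fix $\kappa\ge2$ and take $k=\kappa-1$. For large $M$, the persuasion instance has length $\ell\le2^{3M/k}$ and is built in time $2^{O(M/k)}$, with an absolute constant in the exponent. An algorithm with running time $O(\ell^{c\kappa})$ would then decide \textsc{Partition} in time $2^{O(M/k)}+O(2^{6cM})$. For $c=c_1/6$ and all sufficiently large $\kappa$, this contradicts ETH.

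\begin{thebibliography}{99}

\bibitem{KG} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol.~101, no.~6, 2011.

\bibitem{Tamura} W.~Tamura, ``Bayesian persuasion with quadratic preferences,'' working paper, 2018.

\bibitem{RS} L.~Rayo and I.~Segal, ``Optimal information disclosure,'' \emph{J. Polit. Econ.}, vol.~118, no.~5, 2010.

\bibitem{DK} P.~Dworczak and A.~Kolotilin, ``The persuasion duality,'' arXiv:1910.11392.

\bibitem{MS} S.~Malamud and A.~Schrimpf, ``Persuasion by dimension reduction,'' arXiv:2110.08884.

\bibitem{KX} D.~Kramkov and Y.~Xu, ``An optimal transport problem with backward martingale constraints motivated by insider trading,'' \emph{Ann. Appl. Probab.}, vol.~32, no.~1, 2022.

\bibitem{KS} D.~Kramkov and M.~S\^{\i}rbu, ``Backward martingale transport and Fitzpatrick functions in pseudo-Euclidean spaces,'' arXiv:2209.04664.

\bibitem{SB} M.~O. Sayin and T.~Ba\c{s}ar, ``Bayesian persuasion with state-dependent quadratic cost measures,'' arXiv:1907.09070.

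\bibitem{MM} J.~E. Maxfield and H.~Minc, ``On the matrix equation $X'X=A$,'' \emph{Proc. Edinburgh Math. Soc.}, vol.~13, 1962.

\bibitem{Diananda} P.~H. Diananda, ``On non-negative forms in real variables some or all of which are non-negative,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.

\bibitem{GY} Y.~G. G\"okmen and E.~A. Y{\i}ld{\i}r{\i}m, ``On standard quadratic programs with exact and inexact doubly nonnegative relaxations,'' \emph{Math. Program.}, vol.~193, 2022.

\bibitem{BDDK} G.~Blekherman, S.~S. Dey, A.~Dunbar, and B.~Kocuk, ``Copositive matrices with ordered off-diagonal entries,'' arXiv:2605.15970.

\bibitem{Chen} X.~Chen, ``Exactness of the DNN relaxation for random standard quadratic programs,'' arXiv:2605.11456.

\bibitem{BSM} A.~Berman and N.~Shaked-Monderer, \emph{Completely Positive Matrices}. World Scientific, 2003.

\bibitem{Jargal} B.~Jargalsaikhan, ``Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue,'' \emph{Electron. J. Linear Algebra}, vol.~26, 2013.

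\bibitem{Minguzzi} E.~Minguzzi, ``Causality theory for closed cone structures with applications,'' \emph{Rev. Math. Phys.}, vol.~31, 2019.

\bibitem{ST} A.~Scozzari and F.~Tardella, ``A clique algorithm for standard quadratic programming,'' \emph{Discrete Appl. Math.}, vol.~156, 2008.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, 2001.

\bibitem{MoS} T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, 1965.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{MK} K.~G. Murty and S.~N. Kabadi, ``Some NP-complete problems in quadratic and nonlinear programming,'' \emph{Math. Program.}, vol.~39, 1987.

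\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2010.

\end{thebibliography}

\end{document}
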